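# Setwise Convergence of Regularized Posteriors in Gaussian Linear Inverse Problems: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a linear inverse problem between separable Hilbert spaces, with a Gaussian prior and a Gaussian noise of trace-class covariance. Florens and Simoni replace its posterior distribution by a Tikhonov regularized one, and assert that the latter approaches the former. We determine when this is true for the probability of each Borel set, under the predictive law of the data.

Let $W_\alpha$ be the regularized posterior covariance in units of the prior covariance. For a fixed noise and $\alpha\to0$, convergence holds in probability if and only if $\sup_\alpha\|W_{2\alpha}-W_\alpha\|_{HS}<\infty$. It holds almost surely if and only if $\sup_\alpha\|W_{2\alpha}^{1/2}-W_\alpha^{1/2}\|_{HS}<\infty$. No commutation or link condition is assumed. The two conditions coincide when the signal and noise covariances commute, and an example shows that they differ in general.

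Both conditions fail in one of the simulation designs of Florens and Simoni. There, the regularized posterior mass of an open set of arbitrarily small prior probability tends to one in probability. We also give the criterion for convergence in probability when the operator is injective and the noise vanishes.

**JEL codes:** C11, C14.

**Keywords:** Regularized Posterior, Tikhonov Regularization, Gaussian Measure, Maximal Inequality, Bures–Wasserstein Metric.

## 1 Introduction

We study the statistical inverse problem

$$\hat Y=Kx+U,\qquad x\sim\mu=\mathcal N(x_0,\Omega_0),\qquad U\sim\mathcal N(0,\Sigma),\tag{1}$$

where $x\in\mathcal X$ and $U\in\mathcal Y$ are independent. Write $\Upsilon=\Sigma+K\Omega_0K^*$. The posterior distribution $\mu^{\mathcal F}$ is Gaussian, but its mean need not be continuous in $\hat Y$, see Mandelbaum (1984) [10]. Florens and Simoni [6] therefore introduce the *regularized posterior distribution* $\mu^{\mathcal F}_\alpha$. It is the Gaussian measure with mean and covariance

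$$x_0+\Omega_0K^*(\alpha I+\Upsilon)^{-1}(\hat Y-Kx_0),\qquad V_\alpha=\Omega_0^{1/2}W_\alpha\Omega_0^{1/2},\tag{2}$$

where $W_\alpha=I-\Omega_0^{1/2}K^*(\alpha I+\Upsilon)^{-1}K\Omega_0^{1/2}$.

Section 3.4 of [6] asserts that this measure approaches $\mu^{\mathcal F}$, without specifying in what sense. The consistency theorems of [6] control its first two moments, for true values in a set of prior probability zero. A posterior distribution also serves to give probabilities to hypotheses. We therefore ask whether

$$\mu^{\mathcal F}_\alpha(A)\to\mu^{\mathcal F}(A)\quad\text{as }\alpha\to0,\quad\text{for every Borel set }A\subset\mathcal X.\tag{3}$$

Convergence is understood under the predictive law of $\hat Y$, and exceptional sets may depend on $A$.

Later work on model (1), such as Knapik, van der Vaart and van Zanten (2011) [8] and Agapiou, Larsson and Stuart (2013) [2], gives contraction rates in norm under commutation or link conditions. Lasanen (2012) [9] studies setwise convergence of posteriors when the unknown is approximated in a dominated model. Our question is mainly about models that are not dominated, in which $\mu^{\mathcal F}_\alpha$ and $\mu^{\mathcal F}$ can be mutually singular for every $\alpha$.

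The closest earlier work concerns the case $\Sigma=0$. Then (3) is a Lebesgue density theorem for a Gaussian measure, with Gaussian weights in place of balls. Preiss (1981) [12] showed that the density theorem can fail, and Preiss, Riss and Tišer (2021) [13] that it can fail uniformly. Tišer (1988) [15] proved it for rapidly decreasing eigenvalues. A recent preprint [17, Theorem D] gives the exact spectral condition, a bound on the number of eigenvalues in dyadic intervals, and its proof of necessity also uses Gaussian averages. We claim nothing new for $\Sigma=0$, and we do not treat conditioning on balls.

With noise, the answer depends on the relative position of the signal and noise covariances, and the single condition splits in two:

$$\sup_{\alpha>0}\|W_{2\alpha}-W_\alpha\|_{HS}<\infty,\tag{P}$$

$$\sup_{\alpha>0}\|W_{2\alpha}^{1/2}-W_\alpha^{1/2}\|_{HS}<\infty.\tag{AS}$$

We prove that (3) holds in probability exactly under (P), and almost surely exactly under (AS). The second equivalence is our main result. Between the two conditions, every deterministic sequence $\alpha\to0$ gives the correct posterior probabilities in the limit, while some data-dependent sequence does not.

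The difficult implication is the sufficiency of (AS). We compare the regularized posterior with the conditional expectation of a martingale. At each scale we bound the ratio of two Gaussian averages outside an exceptional set, and show that these sets have summable probabilities. An inequality for the matrix geometric mean replaces simultaneous diagonalization.

Section 2 sets out the model and three examples. Section 3 contains the two criteria, and Section 4 treats vanishing noise. The maximal inequality behind the main result is proved in the Appendix.

## 2 The Model

The spaces $\mathcal X$ and $\mathcal Y$ are real separable Hilbert spaces. Inequalities between self-adjoint operators are meant in the sense of quadratic forms.

**Assumption 1** *The operator $K$ is bounded, $\Omega_0$ and $\Sigma$ are trace-class, and $\Omega_0$ and $\Upsilon$ are injective.*

This is assumed throughout, and it covers the basic model of [6]. Injectivity of $\Upsilon$ can always be obtained by replacing $\mathcal Y$ with the closure of the range of $\Upsilon$.

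### 2.1 Standardization of the Bayesian Experiment

Let $(\lambda_i,e_i)$ and $(c_j,\psi_j)$ be the eigensystems of $\Omega_0$ and $\Upsilon$. Each of the sequences

$$\xi_i=\lambda_i^{-1/2}\langle x-x_0,e_i\rangle,\qquad z_j=c_j^{-1/2}\langle\hat Y-Kx_0,\psi_j\rangle$$

is i.i.d. standard normal. The matrix $R_{ji}=\mathbb E z_j\xi_i$ defines a contraction $R:\mathcal X\to\mathcal Y$, and $K\Omega_0^{1/2}=\Upsilon^{1/2}R$. Put $\rho_\alpha=\Upsilon(\alpha I+\Upsilon)^{-1}$. By (2), the law of $\xi$ under $\mu_\alpha^{\mathcal F}$ is

$$\mathcal N(m_\alpha,W_\alpha),\qquad m_\alpha=R^*\rho_\alpha z,\qquad W_\alpha=I-R^*\rho_\alpha R.\tag{4}$$

The exact posterior is the case $\alpha=0$, $\rho_0=I$.

Let $(x',Y')$ be an independent copy of $(x,\hat Y)$. Weighting its law by $\exp(-\|Y'-\hat Y\|^2/2\alpha)$ gives $z'$ the law $\mathcal N(\rho_\alpha z,I-\rho_\alpha)$. Hence

$$\mu_\alpha^{\mathcal F}(A)=\frac{\mathbb E\big[1_A(x')e^{-\|Y'-\hat Y\|^2/2\alpha}\mid\hat Y\big]}{\mathbb E\big[e^{-\|Y'-\hat Y\|^2/2\alpha}\mid\hat Y\big]}.\tag{5}$$

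So the regularized posterior is also the target of approximate Bayesian computation with a Gaussian kernel, compare Wilkinson (2013) [16]. Formula (5) shows that $\mu_\alpha^{\mathcal F}(A)$ is continuous in $\alpha>0$. Suprema may therefore be taken over rational $\alpha$.

Define the trace-class operator

$$D_\alpha=\alpha\,\partial_\alpha W_\alpha=R^*\rho_\alpha(I-\rho_\alpha)R.$$

It tends strongly to $D_0=0$ as $\alpha\to0$. We have

$$0\le D_\alpha\le I/4,\qquad D_\alpha\le W_\alpha\le I,\qquad R^*\rho_\alpha^2R=I-W_\alpha-D_\alpha.\tag{6}$$

For $t\ge1$, the corresponding scalar inequalities for $c/(c+\alpha)$ give

$$D_{t\alpha}\le tD_\alpha,\qquad \tfrac{t-1}{t}D_\alpha\le W_{t\alpha}-W_\alpha\le(t-1)D_\alpha,\qquad \tfrac{t-1}{t}D_{t\alpha}\le W_{t\alpha}-W_\alpha.\tag{7}$$

Let $\xi^\alpha$ be a draw from (4), conditionally independent of $\xi$ given $\hat Y$. The pair $(\xi,\xi^\alpha)$ is centered Gaussian with cross-covariance $I-W_\alpha$. Thus

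$$\mathrm{Var}(\xi^\alpha)=I-D_\alpha,\qquad \mathrm{Var}(\xi^\alpha-\xi)=2W_\alpha-D_\alpha,\qquad \mathrm{Var}(\xi^\alpha+\xi)\le4I.\tag{8}$$

### 2.2 Two speeds of the regularized covariance

Taking suprema over nonzero self-adjoint Hilbert–Schmidt operators $Q$, set

$$\delta(\alpha)=\sup_Q\frac{\mathrm{tr}(QD_\alpha)}{(\mathrm{tr}\,Q^2)^{1/2}}=\|D_\alpha\|_{HS},\qquad \beta(\alpha)=\sup_Q\frac{\mathrm{tr}(QD_\alpha)}{(\mathrm{tr}\,W_\alpha Q^2)^{1/2}}.\tag{9}$$

Clearly $\delta\le\beta$. Since $W_\alpha\ge\alpha(\alpha+\|\Upsilon\|)^{-1}I$ and $\delta(\alpha)\le\mathrm{tr}\,\Upsilon/\alpha$, both functions are bounded on $[\alpha_0,\infty)$ for every $\alpha_0>0$. By density, we may restrict $Q$ to matrices with finitely many nonzero entries in the basis $(e_i)$. Replacing $Q$ by $|Q|$, we may also take $Q\ge0$.

The operator $I-W_\alpha$ is compact, so $W_\alpha$ has an eigenbasis, with eigenvalues $w_i$. In that basis the Cauchy–Schwarz inequality gives

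$$\beta(\alpha)^2=\sum_{i,j}\frac{2(D_\alpha)_{ij}^2}{w_i+w_j}.\tag{10}$$

Thus $\delta$ is the Hilbert–Schmidt speed of the curve $\log\alpha\mapsto W_\alpha$. The quantity $\beta/2$ is its speed in the Bures–Wasserstein metric, for which see Bhatia, Jain and Lim (2019) [4].

**Lemma 1** *For every $\alpha>0$,*

$$\tfrac12\delta(\alpha)\le\|W_{2\alpha}-W_\alpha\|_{HS}\le\delta(\alpha),\qquad \tfrac15\beta(\alpha)\le\|W_{2\alpha}^{1/2}-W_\alpha^{1/2}\|_{HS}\le\beta(\alpha).$$

*Hence (P) means that $\delta$ is bounded, and (AS) means that $\beta$ is bounded.*

The proof is in Appendix 5.1.

### 2.3 Examples

**Example 1: Commuting signal and noise**

Suppose that $K\Omega_0K^*$ and $\Sigma$ have a common eigenbasis $(\psi_j)$, with eigenvalues $s_j$ and $\sigma_j$. Then $c_j=s_j+\sigma_j$. The vectors $R^*\psi_j$ are orthogonal, with squared norms $r_j^2=s_j/c_j$. Writing $\rho_j=c_j/(c_j+\alpha)$, we get

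$$\delta(\alpha)^2=\sum_jr_j^4\rho_j^2(1-\rho_j)^2,\qquad \beta(\alpha)^2=\sum_j\frac{r_j^4\rho_j^2(1-\rho_j)^2}{1-r_j^2\rho_j}\le\sum_jr_j^4\min\Big(\frac{c_j}\alpha,\frac\alpha{c_j}\Big).$$

Grouping the $c_j$ in dyadic intervals shows that both (P) and (AS) are equivalent to

$$\sup_{t>0}\sum_{j:\ t<c_j\le2t}r_j^4<\infty.\tag{11}$$

For $\Sigma=0$ this is the eigenvalue count of [17]. If $\sigma_j\asymp j^{-p}$ and $s_j\asymp j^{-p-\theta}$, with $p>1$ and $p+\theta>1$, then (11) holds exactly when $\theta\ge1/2$.

**Example 2: A simulation design of Florens and Simoni**

Section 7.1 of [6] takes $\mathcal X=\mathcal Y=L^2[0,1]$. The kernel of $K$ is $s\wedge t$ and that of $\Sigma$ is $n^{-1}e^{-(s-t)^2}$. One of the priors has kernel $40(s\wedge t-st)$. We keep $n$ fixed.

Here $K\Omega_0K^*$ differs from $40K^3$ by an operator of rank one, so its eigenvalues are of order $j^{-6}$. The eigenvalues $\sigma_j$ of $\Sigma$ decrease faster than any power, because its kernel is smooth. Weyl's inequalities give $c_j\asymp j^{-6}$, and therefore $\|\rho_\alpha(I-\rho_\alpha)\|_{HS}\asymp\alpha^{-1/12}$ as $\alpha\to0$.

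Write $D_\alpha=F^*F$ with $F=\sqrt\alpha(\alpha I+\Upsilon)^{-1}K\Omega_0^{1/2}$. Then $\delta(\alpha)=\|FF^*\|_{HS}$, and

$$FF^*=\rho_\alpha(I-\rho_\alpha)-\alpha(\alpha I+\Upsilon)^{-1}\Sigma(\alpha I+\Upsilon)^{-1}.$$

The $j$-th eigenvalue of the subtracted operator is at most $\min(1,\sigma_j/\alpha)$. Its Hilbert–Schmidt norm is thus $O(\alpha^{-\varepsilon})$ for every $\varepsilon>0$. We conclude that $\delta(\alpha)\asymp\alpha^{-1/12}$, so (P) fails.

**Example 3: Two channels**

Let $\Omega_0e_j=j^{-2}e_j$, and let $\mathcal Y$ have the orthonormal basis $(\psi_j,\psi_j')_{j\ge1}$. Put $\varepsilon_j=1/(4\sqrt j)$ and $a_l=8^{-2^{l+1}}$. For $2^l\le j<2^{l+1}$, define

$$\Upsilon\psi_j=4^{-j}\psi_j,\qquad\Upsilon\psi'_j=a_l\psi'_j,\qquad Re_j=\sqrt{1-2\varepsilon_j}\,\psi_j+\sqrt{\varepsilon_j}\,\psi'_j.$$

Set $Ke_j=j\Upsilon^{1/2}Re_j$ and $\Sigma=\Upsilon^{1/2}(I-RR^*)\Upsilon^{1/2}$. Then $K$ is injective and Hilbert–Schmidt, and $\Sigma$ is injective and trace-class, as required in [6].

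The operators $W_\alpha$ and $D_\alpha$ are diagonal. With $\rho_j=4^{-j}/(4^{-j}+\alpha)$ and $\rho_l'=a_l/(a_l+\alpha)$,

$$(D_\alpha)_{jj}=(1-2\varepsilon_j)\rho_j(1-\rho_j)+\varepsilon_j\rho'_l(1-\rho'_l),\qquad (W_\alpha)_{jj}\le1-\rho_j+2\varepsilon_j.$$

The sequences $4^{-j}$ and $a_l$ decrease at least geometrically, and $\sum\varepsilon_j^2\le1$ on each block. So $\delta$ is bounded.

Now take $\alpha=a_l$ with $l\ge2$, and $j$ in block $l$. Then $1-\rho_j\le2^{-j}\le\varepsilon_j$ and $(D_\alpha)_{jj}\ge\varepsilon_j/4$. By (10),

$$\beta(a_l)^2\ge\frac1{48}\sum_{2^l\le j<2^{l+1}}\varepsilon_j\to\infty.$$

So (P) holds and (AS) fails.

## 3 Convergence of the Regularized Posterior Distribution

A function on $\mathbb R^d$ is called *smooth* if it is bounded and has bounded derivatives of all orders. A *test function* is a smooth function of $(\xi_1,\dots,\xi_d)$, for some $d$, with values in $[0,1]$. We write $\|f\|$ for the norm in $L^2(\mu)$ and $\mu_\alpha^{\mathcal F}(f)$ for the integral of $f$.

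**Lemma 2** *Let $C,\tau>0$.*

*(i) If $\sup_\alpha\mathbb E\mu_\alpha^{\mathcal F}(f)\le C\|f\|^\tau$ for all test functions, then the same bound holds for indicators of Borel sets, and (3) holds in probability.*

*(ii) If $\mathbb E\sup_\alpha\mu_\alpha^{\mathcal F}(f)\le C\|f\|^\tau$ for all test functions, then the same bound holds for indicators of Borel sets, and (3) holds almost surely.*

**Proof:** The coordinates $\xi_i$ generate the Borel $\sigma$-field of $\mathcal X$, so we may work in $\mathbb R^{\mathbb N}$. There, the indicator of an open set is an increasing limit of test functions. Monotone convergence and outer regularity extend each bound to Borel sets.

Order the $c_j$ decreasingly. The series $\sum_jR_{ji}z_j$ converges almost surely. The factors $c_j/(c_j+\alpha)$ are monotone in $j$ and tend to one, so Abel's test gives $(m_\alpha)_i\to(m_0)_i$ almost surely. Also $W_\alpha\to W_0$ strongly. Hence $\mu_\alpha^{\mathcal F}(f)\to\mu^{\mathcal F}(f)$ almost surely for every test function.

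Given $A$ and $\varepsilon>0$, choose a test function $f$ such that $B=\{|1_A-f|>\varepsilon\}$ has $\mu(B)<\varepsilon$. Then

$$|\mu_\alpha^{\mathcal F}(A)-\mu^{\mathcal F}(A)|\le|\mu_\alpha^{\mathcal F}(f)-\mu^{\mathcal F}(f)|+2\varepsilon+\mu_\alpha^{\mathcal F}(B)+\mu^{\mathcal F}(B).$$

Use $\mathbb E\mu^{\mathcal F}(B)=\mu(B)$ and the assumed bound for $B$. Let $\alpha\to0$ and then $\varepsilon\to0$. ∎

### 3.1 Convergence in probability

**Theorem 1** *(i) Convergence (3) holds in probability if and only if (P) holds.*

*(ii) Suppose that (P) fails, and let $\varepsilon>0$. There are an open set $A$ with $\mu(A)<\varepsilon$ and a deterministic sequence $\alpha_k\to0$ such that $\mu^{\mathcal F}_{\alpha_k}(A)\to1$ almost surely.*

*(iii) If $\sum_{k\ge1}\delta(2^{-k})^{-2}<\infty$, this set can be chosen so that $\mu^{\mathcal F}_\alpha(A)\to1$ in probability as $\alpha\to0$.*

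**Proof:** Let $f$ depend on $d$ coordinates, and let $D$ be the corresponding $d\times d$ block of $D_\alpha$. The density of $\mathcal N(0,I-D)$ with respect to $\mathcal N(0,I)$ has squared $L^2$ norm $\det(I-D^2)^{-1/2}\le e^{\delta(\alpha)^2}$. By (8),

$$\mathbb E\mu_\alpha^{\mathcal F}(f)\le e^{\delta(\alpha)^2/2}\|f\|.\tag{12}$$

Lemma 2 now gives the sufficiency of (P).

Conversely, fix $a>0$ with $\delta(a)>0$. Choose a finite matrix $Q\ge0$ with $\mathrm{tr}\,Q^2=1$ and $t=\mathrm{tr}(QD_a)\ge\delta(a)/2$. The function $q(\xi)=\langle\xi,Q\xi\rangle-\mathrm{tr}\,Q$ is continuous on $\mathcal X$. Under $\mu$ it has mean $0$ and variance $2$.

For $a/2\le\alpha\le a$, (7) and (8) show that $q(\xi^\alpha)$ has mean at most $-t/2$ and variance at most $2$. By Chebyshev's inequality, the open set $A_a=\{q<-t/4\}$ satisfies

$$\mu(A_a)\le128\,\delta(a)^{-2},\qquad \mathbb E\big[1-\mu_\alpha^{\mathcal F}(A_a)\big]\le128\,\delta(a)^{-2}.\tag{13}$$

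If (P) fails, choose $\alpha_k\to0$ with $128\sum_k\delta(\alpha_k)^{-2}<\varepsilon$ and put $A=\bigcup_kA_{\alpha_k}$. Summing the second inequality in (13) proves (ii). For (iii), take $\alpha_k=2^{-k}$ for all sufficiently large $k$. Finally $\mathbb E\mu^{\mathcal F}(A)<\varepsilon$, so (ii) proves the necessity of (P). ∎

### 3.2 Almost sure convergence

**Theorem 2** *(i) Convergence (3) holds almost surely if and only if (AS) holds.*

*(ii) Suppose that (AS) fails, and let $\varepsilon>0$. There is an open set $A$ with $\mu(A)<\varepsilon$ such that $\limsup_{\alpha\to0}\mu_\alpha^{\mathcal F}(A)=1$ almost surely.*

Sufficiency follows from Lemma 2 and the next result, which is proved in Appendix 5.3.

**Theorem 3** *Suppose that $\beta^*=\sup_\alpha\beta(\alpha)<\infty$. There is a constant $C$, depending only on $\beta^*$, such that every test function satisfies*

$$\mathbb E\sup_{\alpha>0}\mu_\alpha^{\mathcal F}(f)\le C\|f\|^{1/3}.$$

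*Consequently $\mathbb E\sup_{\alpha>0}\mu_\alpha^{\mathcal F}(A)\le C\mu(A)^{1/6}$ for every Borel set $A$.*

The reason for necessity is the following. When $\beta$ is large, regularization moves some quadratic statistic by many posterior standard deviations. As $\alpha$ varies, that statistic must then cross a thin periodic set.

**Proof of necessity and of (ii):** Suppose that $\beta$ is unbounded, and fix an integer $J\ge5$. There are an arbitrarily small $a>0$ and a finite symmetric matrix $Q$ with

$$\mathrm{tr}(W_aQ^2)=1,\qquad\mathrm{tr}(QD_a)\ge J^2.$$

Let $q(\xi)=\langle\xi,Q\xi\rangle$. For $\alpha\le a$, the difference

$$q(\xi^\alpha)-q(\xi)=\langle\xi^\alpha-\xi,Q(\xi^\alpha+\xi)\rangle$$

has mean $-\mathrm{tr}(QD_\alpha)$. For jointly Gaussian centered vectors $u,v$, the variance of $\langle u,Qv\rangle$ is at most $2\,\mathrm{tr}(Q\,\mathrm{Var}(u)\,Q\,\mathrm{Var}(v))$. By (8) and $W_\alpha\le W_a$, the variance of the difference is at most $16$.

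The function $\alpha\mapsto\mathrm{tr}(QD_\alpha)$ is continuous and tends to $0$ at the origin. Choose $a_1,\dots,a_J\in(0,a]$ with $\mathrm{tr}(QD_{a_i})=iJ$. Consider the open set

$$A_J=\{\mathrm{dist}(q,\ y+J^2\mathbb Z)<2J\}.$$

Averaging over $y\in[0,J^2]$ shows that $\mu(A_J)\le4/J$ for some $y$, which we fix.

For each $\xi$, let $i(\xi)\le J$ be the first index for which $q(\xi)-iJ$ lies within distance $J$ of $y+J^2\mathbb Z$. Such an index exists. The conditional law of $\xi^{a_i}$ given $(\xi,\hat Y)$ is $\mu_{a_i}^{\mathcal F}$. Hence

$$\begin{aligned}\mathbb E\Big[1-\max_{i\le J}\mu_{a_i}^{\mathcal F}(A_J)\Big]&\le\sum_{i=1}^J\mathbb P\big(i(\xi)=i,\ \xi^{a_i}\notin A_J\big)\\&\le\sum_{i=1}^J\mathbb P\big(|q(\xi^{a_i})-q(\xi)+iJ|\ge J\big)\le\frac{16}J.\end{aligned}$$

Apply this to a sequence $J_l$ with $\sum_l4/J_l<\varepsilon$, taking $a\le1/l$ at step $l$. Put $A=\bigcup_lA_{J_l}$. The expectations above are summable, so $\sup_{\alpha\le1/l}\mu_\alpha^{\mathcal F}(A)\to1$ almost surely. This proves (ii). Since $\mathbb E\mu^{\mathcal F}(A)<\varepsilon$, almost sure convergence fails for this set when $\varepsilon<1$. ∎

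### 3.3 Consequences for the examples

If $R$ is not Hilbert–Schmidt, then for each $\alpha>0$ the measures $\mu_\alpha^{\mathcal F}$ and $\mu^{\mathcal F}$ are almost surely mutually singular. Indeed, the variances of the coordinates of $m_0-m_\alpha$ sum to $\|(I-\rho_\alpha)R\|_{HS}^2=\infty$. This Gaussian sequence is therefore almost surely outside $\ell^2$, which is the Cameron–Martin space of (4). The Feldman–Hájek theorem applies, see Bogachev (1998) [5].

In the power-law case of Example 1, (3) holds almost surely for $\theta\ge1/2$ and fails even in probability for $\theta<1/2$. For $1/2\le\theta\le1$ it holds although the two measures are singular at each $\alpha$.

In Example 2, Theorem 1(iii) applies. The regularized posterior becomes certain of an open hypothesis whose exact posterior probability has arbitrarily small expectation.

In Example 3, (3) holds in probability and fails almost surely. The maximizing $a_i$ in the proof of Theorem 2 gives a data-dependent sequence $\hat\alpha_l\to0$ along which $\mu^{\mathcal F}_{\hat\alpha_l}(A)\to1$ almost surely. By Example 1, this separation cannot occur without noise, or with commuting signal and noise covariances.

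## 4 Asymptotic Analysis

We now let the noise covariance $\Sigma_n$ and the parameter $\alpha_n>0$ depend on the sample size, as in Section 4 of [6]. Write $\mu_n^{\mathcal F}$ and $\mu^{\mathcal F}_{n,\alpha_n}$ for the exact and regularized posteriors. Let $\delta_n$ be the value of $\delta(\alpha_n)$ in the $n$-th model, and let $s_j$ be the eigenvalues of $K\Omega_0K^*$.

**Theorem 4** *Let $K$ be injective, let $\|\Sigma_n\|\to0$, and let $\alpha_n\to0$ be deterministic.*

*(i) The difference $\mu^{\mathcal F}_{n,\alpha_n}(A)-\mu_n^{\mathcal F}(A)$ tends to zero in predictive probability for every Borel set $A$ if and only if $\sup_n\delta_n<\infty$.*

*(ii) If $\mathrm{tr}\,\Sigma_n/\alpha_n\to0$, this condition is equivalent to*

$$\sup_n\sum_j\frac{\alpha_n^2s_j^2}{(\alpha_n+s_j)^4}<\infty.$$

**Proof:** (i) Necessity follows by applying (13) along a subsequence on which $\sum\delta_n^{-2}$ is small, and taking the union of the sets.

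For sufficiency put $T=K\Omega_0^{1/2}$ and $t_n=\alpha_n+\|\Sigma_n\|$. In the $n$-th model,

$$W_0\le W_{\alpha_n}\le t_n(t_nI+T^*T)^{-1},$$

and the right side tends strongly to zero. By (8), both posterior integrals of a test function $f$ approach $f(\xi)$ in $L^1$. The bound (12) is uniform in $n$, so the approximation in Lemma 2 extends this to Borel sets.

(ii) Put $F=\sqrt{\alpha_n}(\alpha_nI+\Sigma_n+TT^*)^{-1}T$, and let $F_0$ be the same operator with $\Sigma_n=0$. Both have norm at most $1/2$, and

$$F-F_0=-(\alpha_nI+\Sigma_n+TT^*)^{-1}\Sigma_nF_0.$$

Hence $\|F^*F-F_0^*F_0\|_{HS}\le\mathrm{tr}\,\Sigma_n/(2\alpha_n)$. Finally $\delta_n=\|F^*F\|_{HS}$, and the sum in (ii) equals $\|F_0^*F_0\|_{HS}^2$. ∎

The hypothesis in (ii) is one of the tuning conditions in Theorem 4(ii) of [6]. If $s_j\asymp j^{-p}$, the sum is of order $\alpha_n^{-1/p}$. For such spectra, no choice of $\alpha_n$ allowed by that theorem makes the regularized and exact posteriors agree asymptotically on every Borel set.

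## 5 Appendix

### 5.1 Proof of Lemma 1

Write $W=W_\alpha$, $D=D_\alpha$ and $E=W_{2\alpha}-W$. By (7), $D/2\le E\le D$. This gives the first assertion, and also $W_{2\alpha}\le2W$.

Put $Y=W_{2\alpha}^{1/2}-W^{1/2}$, which is nonnegative because the square root is operator monotone. We have

$$W^{1/2}Y+YW^{1/2}=E-Y^2\le D.$$

The inverse of the map $X\mapsto W^{1/2}X+XW^{1/2}$ is $X\mapsto\int_0^\infty e^{-sW^{1/2}}Xe^{-sW^{1/2}}ds$, and it preserves order. So $Y$ is bounded above by the operator with entries $D_{ij}/(\sqrt{w_i}+\sqrt{w_j})$. By (10), $\|Y\|_{HS}\le\beta(\alpha)$.

With $S=W_{2\alpha}^{1/2}+W^{1/2}$ we have $E=(SY+YS)/2$. For $Q\ge0$,

$$\mathrm{tr}(QD)\le2\,\mathrm{tr}(QE)\le2\|SQ\|_{HS}\|Y\|_{HS}\le2(1+\sqrt2)(\mathrm{tr}\,WQ^2)^{1/2}\|Y\|_{HS}.$$

Thus $\beta(\alpha)\le5\|Y\|_{HS}$. ∎

### 5.2 Auxiliary results

We work in $\mathbb R^d$. For a matrix $H\ge0$, let $\mathcal P_Hg(x)=\mathbb Eg(x+H^{1/2}\zeta)$ with $\zeta$ standard normal. For a symmetric matrix $Z$, let $\Delta_Zg=\mathrm{tr}(Z\nabla^2g)$. Then $\partial_r\mathcal P_{H_r}g=\frac12\Delta_{\dot H_r}\mathcal P_{H_r}g$. Expectation and $L^2$ norm under $\mathcal N(0,\Gamma)$ are denoted by $\mathbb E_\Gamma$ and $\|\cdot\|_\Gamma$. We use three standard facts.

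*Bessel's inequality.* Since $H^{1/2}\nabla\mathcal P_Hg(x)=\mathbb E[\zeta g(x+H^{1/2}\zeta)]$, and $1,\zeta_1,\dots,\zeta_d$ are orthonormal,

$$\|\mathcal P_Hg\|_\Gamma^2+\|H^{1/2}\nabla\mathcal P_Hg\|_\Gamma^2\le\|g\|^2_{\Gamma+H}.\tag{14}$$

*Iteration,* as in Giaquinta and Giusti (1982) [7]. If $\phi$ is bounded on $[s_0,s_1]$, then

$$\phi(s)\le\tfrac18\phi(s')+\frac{c}{(s-s')^2}\ \text{ for all }s'<s\quad\Longrightarrow\quad\phi(s_1)\le\frac{8c}{(s_1-s_0)^2}.\tag{15}$$

To see this, iterate along the points $s_0+2^{-j}(s_1-s_0)$.

*Rota's inequality* (1962) [14]. For $\kappa=(\kappa_j)$ with $0\le\kappa_j\le1$, put $T_\kappa g(z)=\mathbb E[g(\kappa z+\sqrt{1-\kappa^2}\,z')\mid z]$, where $z'$ is an independent copy of $z$. For a countable family of such sequences that is totally ordered coordinatewise,

$$\mathbb E\sup_\kappa|T_\kappa g(z)|^2\le4\,\mathbb Eg(z)^2.\tag{16}$$

Indeed, realize $z_j$ as $B_j(1)$ for independent Brownian motions, and let $\mathcal G_\kappa=\sigma(B_j(t):t\le\kappa_j,\ j\ge1)$. Then $T_\kappa g(z)=\mathbb E[\mathbb E[g(z)\mid\mathcal G_\kappa]\mid z]$, and the inequalities of Doob and Jensen apply.

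For the rest of this subsection, $W$ and $D$ are matrices satisfying

$$0\le D\le W\le I,\qquad\mathrm{tr}(QD)\le\beta^*(\mathrm{tr}\,WQ^2)^{1/2}\quad\text{for all symmetric }Q.\tag{17}$$

We put $b=5\beta^*$. Constants $C$ depend only on $\beta^*$, and in particular not on $d$.

The next proof uses the extremal property of the matrix geometric mean, see Ando (1979) [3]. Positive block matrices of the same kind are used to bound bosonic quadratic Hamiltonians, see Nam, Napiórkowski and Solovej (2016) [11].

**Lemma 3** *Let $\Gamma\ge I/5$, let $g$ be smooth, and let $\chi$ be bounded and Lipschitz. All norms are $\|\cdot\|_\Gamma$. If $0\le Z\le2D$, then*

$$|\mathbb E_\Gamma\, g\Delta_Zg|\le\|Z^{1/2}\nabla g\|^2+b\|g\|\,\|W^{1/2}\nabla g\|.\tag{18}$$

*If $\pm Z\le2D$ and $M>0$, then*

$$\begin{aligned}|\mathbb E_\Gamma\,\chi\Delta_Zg|\le{}&2M\|D^{1/2}\nabla g\|^2+2M^{-1}\|D^{1/2}\nabla\chi\|^2\\&+b\|\chi\|\big(\|1_{\chi\ne0}W^{1/2}\nabla g\|+M^{-1}\|W^{1/2}\nabla\chi\|\big).\end{aligned}\tag{19}$$

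**Proof:** Define the symmetric matrices

$$S=\mathbb E_\Gamma[\chi\nabla^2g],\qquad G=\mathbb E_\Gamma[1_{\chi\neq0}\nabla g\nabla g^T],\qquad F=\mathbb E_\Gamma[\nabla\chi\nabla\chi^T].$$

The vector field $v(x)=\chi(x)\Gamma^{-1}x-\nabla\chi(x)$ vanishes almost everywhere on $\{\chi=0\}$. Gaussian integration by parts gives $\mathbb E_\Gamma[v\nabla g^T]=S$ and $\mathbb E_\Gamma[vv^T]=\|\chi\|^2\Gamma^{-1}+F$.

Let $N$ be any matrix with $N\ge G$ and $M^2N\ge F$, and put $N'=5\|\chi\|^2I+M^2N$. The second moment matrix of $(1_{\chi\ne0}\nabla g,v)$ is nonnegative, so

$$\begin{pmatrix}N&S\\S&N'\end{pmatrix}\ge0.$$

Suppose first that $N$ is invertible. Then $SN^{-1}S\le N'$. As $N$ and $N'$ commute, this reads $(N^{-1/2}SN^{-1/2})^2\le N^{-1}N'$. Taking square roots, we obtain

$$\pm S\le(NN')^{1/2}\le S':=MN+\sqrt5\,\|\chi\|N^{1/2}.$$

The general case follows on replacing $N$ by $N+\varepsilon I$.

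If $\pm Z\le Z'$, then $|\mathrm{tr}(ZS)|\le\mathrm{tr}(Z'S')$. This follows by expanding $\mathrm{tr}[(Z'+Z)(S'\mp S)]+\mathrm{tr}[(Z'-Z)(S'\pm S)]\ge0$. If also $Z'\le2D$, then (17) with $Q=N^{1/2}$ yields

$$|\mathrm{tr}(ZS)|\le M\,\mathrm{tr}(Z'N)+b\|\chi\|(\mathrm{tr}\,WN)^{1/2}.$$

For (18), take $\chi=g$, $M=1$, $N=F$ and $Z'=Z$. For (19), take $N=G+M^{-2}F$ and $Z'=2D$. ∎

**Lemma 4** *Let $\Gamma\ge I/5$ and let $u$ be smooth. Then*

$$\|\mathcal P_Hu\|_\Gamma\le C\|u\|_{\Gamma+H+Z}\qquad\text{if }H\ge W/16\text{ and }0\le Z\le2D,\tag{20}$$

$$\|\Delta_Z\mathcal P_{W/16}u\|_\Gamma\le C\|u\|_{\Gamma+W/16}\qquad\text{if }\pm Z\le2D.\tag{21}$$

**Proof:** For (20), let $0\le s\le1$ and put

$$u_s=\mathcal P_{(1-s)H}u,\qquad\Gamma_s=\Gamma+s(H+Z),\qquad\phi(s)=\|u_s\|^2_{\Gamma_s}.$$

With $y=\|W^{1/2}\nabla u_s\|_{\Gamma_s}$, inequality (18) gives

$$\phi'(s)=\mathbb E_{\Gamma_s}\big[\langle\nabla u_s,(H+Z)\nabla u_s\rangle+u_s\Delta_Zu_s\big]\ge\frac{y^2}{16}-by\sqrt{\phi(s)}\ge-4b^2\phi(s).$$

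Hence $\phi(0)\le e^{4b^2}\phi(1)$.

For (21), normalize $\|u\|_{\Gamma+W/16}=1$. For $0\le s\le1/16$, put

$$u_s=\mathcal P_{sW}u,\qquad\chi_s=\Delta_Zu_s,\qquad\Gamma_s=\Gamma+(\tfrac1{16}-s)W,\qquad\phi(s)=\|\chi_s\|^2_{\Gamma_s}.$$

The function $\phi$ is bounded because $u$ is smooth. Let $s'<s$ and $h=s-s'$. By (14),

$$\|W^{1/2}\nabla u_s\|^2_{\Gamma_s}\le1/h,\qquad\|W^{1/2}\nabla\chi_s\|^2_{\Gamma_s}\le\phi(s')/h.$$

Apply (19) with $g=u_s$ and $\chi=\chi_s$, and use $D\le W$:

$$\phi(s)\le\frac{2M}h+\frac{2\phi(s')}{Mh}+b\sqrt{\frac{\phi(s)}h}\Big(1+\frac{\sqrt{\phi(s')}}M\Big).$$

For $M\ge1$, Young's inequality gives $\phi(s)\le(4+2b^2)(M+\phi(s')/M)/h$. Choose $M=8(4+2b^2)/h$. Then $\phi(s)\le\phi(s')/8+Ch^{-2}$, and (15) gives $\phi(1/16)\le C$. ∎

The following comparison at one scale is the central step. Its exceptional set is controlled by a gradient weighted by $D$, and only such gradients can be summed over scales.

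**Lemma 5** *Let $H=\frac34W+D$, and suppose that $\Gamma=I-H\ge I/5$. Let $(Z_r)_{0\le r\le\ell}$, with $1\le\ell\le2$, be a continuous and piecewise $C^1$ path of symmetric matrices such that*

$$Z_0=0,\qquad0\le Z_r\le\tfrac32D,\qquad\pm\dot Z_r\le2D.$$

*Let $f$ be smooth with $0\le f\le1$, let $0<\eta\le1$, and put $g_r=\eta+\mathcal P_{H-Z_r}f$. There is a Borel set $B\subset\mathbb R^d$ such that*

$$g_r\le C\eta^{-1/2}g_0+2\cdot1_B\quad\text{for all }r,\qquad\|1_B\|_\Gamma^2\le C\eta^{-2}\mathcal E,$$

*where $\mathcal E=\|D^{1/2}\nabla\mathcal P_{W/8}f\|^2_{I-W/8}$.*

**Proof:** Note that $H-Z_r\ge W/4$. Put $v_r=\log g_r$.

*Step 1: a pointwise gradient bound.* Fix $x$ and $r$. The vector $y=(H-Z_r)^{1/2}\nabla v_r(x)$ is the mean of the probability measure whose density with respect to $\mathcal N(0,I)$ is

$$\zeta\mapsto\frac{\eta+f(x+(H-Z_r)^{1/2}\zeta)}{g_r(x)}.$$

This density is at most $2/\eta$. Jensen's inequality for $e^{\langle y,\zeta\rangle}$ gives $e^{|y|^2}\le(2/\eta)e^{|y|^2/2}$. Hence

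$$|W^{1/2}\nabla v_r|\le L:=\sqrt{8\log(2/\eta)}.\tag{22}$$

*Step 2: an integrated gradient bound.* Let $u=D^{1/2}\nabla\mathcal P_{W/8}f$ and $H_r=H-Z_r-3W/16\ge W/16$. Then

$$y_r:=D^{1/2}\nabla g_r=\mathcal P_{W/16}\mathcal P_{H_r}u,\qquad\dot y_r=-\tfrac12\Delta_{\dot Z_r}y_r.$$

Since $\Gamma+W/16+H_r+Z_r=I-W/8$, applying (20) to each component gives $\|\mathcal P_{H_r}u\|^2_{\Gamma+W/16}\le C\mathcal E$. By (14) and (21), $\|y_r\|_\Gamma^2+\|\dot y_r\|_\Gamma^2\le C\mathcal E$.

Now use $\sup_r|y_r|^2\le C\int_0^\ell(|y_r|^2+|\dot y_r|^2)dr$ and $g_r\ge\eta$. We obtain

$$\mathcal E^*:=\mathbb E_\Gamma\sup_r|D^{1/2}\nabla v_r|^2\le C\eta^{-2}\mathcal E.\tag{23}$$

*Step 3: level sets.* Define

$$X_r=v_r-v_0,\qquad X_r^\#=\max_{r\le s\le\ell}X_s,\qquad\pi(a)=\mathbb E_\Gamma1\{X_0^\#>a\}.$$

For $a>0$ and $0<h\le1$, set

$$\chi_r=\frac1h\int_a^{a+h}1\{X_r^\#\ge t\}\,dt=\min\big(1,(X_r^\#-a)_+/h\big).$$

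We use a pathwise form of Doob's argument, in the spirit of Acciaio et al. (2013) [1]. For fixed $t>0$, the set $\{r:X_r^\#\ge t\}$ is either empty or an interval $[0,\tau]$ with $X_\tau\ge t$. As $X_0=0$, integration over $t$ gives

$$\int_0^\ell\chi_r\dot v_r\,dr\ge a\,1\{X_0^\#>a+h\}.\tag{24}$$

The function $X_r^\#$ is Lipschitz in $x$. Wherever it is differentiable, its gradient equals $\nabla X_s$ for a maximizing $s$. Both $\chi_r$ and, almost everywhere, $\nabla\chi_r$ vanish outside $\{X_0^\#>a\}$. By (22) and the definition of $\mathcal E^*$,

$$\|\chi_r\|_\Gamma\le\sqrt{\pi(a)},\qquad\|1_{\chi_r\ne0}W^{1/2}\nabla v_r\|_\Gamma\le L\sqrt{\pi(a)},$$

$$\|W^{1/2}\nabla\chi_r\|_\Gamma\le\frac{2L}h\sqrt{\pi(a)},\qquad\|D^{1/2}\nabla\chi_r\|_\Gamma^2\le\frac{4\mathcal E^*}{h^2}.$$

So (19), with $M=1/h$, gives

$$|\mathbb E_\Gamma\,\chi_r\Delta_{\dot Z_r}v_r|\le10\,\mathcal E^*/h+3bL\,\pi(a).$$

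We also have $\dot v_r=-\frac12(\Delta_{\dot Z_r}v_r+\langle\nabla v_r,\dot Z_r\nabla v_r\rangle)$ and $\mathbb E_\Gamma|\langle\nabla v_r,\dot Z_r\nabla v_r\rangle|\le2\mathcal E^*$. Taking expectations in (24) and using $\ell\le2$, we find

$$a\,\pi(a+h)\le3bL\,\pi(a)+12\,\mathcal E^*/h.$$

For $a\ge a_0:=1+24bL$, this implies $\pi(a+h)\le\pi(a)/8+12\mathcal E^*h^{-2}$. By (15), $\pi(a_0+1)\le96\,\mathcal E^*$.

Take $B=\{X_0^\#>a_0+1\}$. Its measure is bounded as claimed, by (23). On $B$ we have $g_r\le2$. Outside $B$ we have $g_r\le e^{a_0+1}g_0$, and $e^{a_0+1}\le C\eta^{-1/2}$ by the definition of $L$. ∎

### 5.3 Proof of Theorem 3

Let $f\ne0$ depend on $\xi_1,\dots,\xi_d$, and restrict $R$ to the span of $e_1,\dots,e_d$. Then $W_\alpha$ and $D_\alpha$ become their leading $d\times d$ blocks. Relations (4), (6) and (7) remain valid, and (17) follows from (9). We have

$$\mu_\alpha^{\mathcal F}(f)=(\mathcal P_{W_\alpha}f)(m_\alpha).$$

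*Step 1: summation over scales.* For $k\in\mathbb Z$, let $\alpha_k=(2/3)^k$, and write $W_k,D_k,\rho_k$ for the operators at $\alpha_k$. Put

$$\mathcal E_k=\|D_k^{1/2}\nabla\mathcal P_{W_k/8}f\|^2_{I-W_k/8},\qquad\Psi_k=\|\mathcal P_{W_k/8}f\|^2_{I-W_k/8}\le\|f\|^2.$$

By (7), $W_k-W_{k+1}\ge D_k/3$. Apply (14) to $\mathcal P_{W_{k+1}/8}f$ with $H=(W_k-W_{k+1})/8$ and $\Gamma=I-W_k/8$. This gives $\Psi_k+\mathcal E_k/24\le\Psi_{k+1}$, and so

$$\sum_k\mathcal E_k\le24\|f\|^2.\tag{25}$$

*Step 2: one scale.* Put $H_k=\frac34W_k+D_k$. By (6),

$$\Gamma_k:=I-H_k=R^*\rho_k^2R+\tfrac14W_k=\tfrac14I+R^*(\rho_k^2-\tfrac14\rho_k)R\ge\tfrac{15}{64}I\ge\tfrac15I.$$

Define the path

$$Z_r=rD_k\quad(0\le r\le1),\qquad Z_r=D_{\alpha_ke^{r-1}}\quad(1\le r\le1+\log\tfrac32).$$

We have $\alpha\partial_\alpha D_\alpha=R^*\rho_\alpha(I-\rho_\alpha)(2\rho_\alpha-I)R$, which lies between $-D_\alpha$ and $D_\alpha$. By (7), the path satisfies the hypotheses of Lemma 5. For $0<\eta\le1$ we obtain a set $B_k$, with $\|1_{B_k}\|^2_{\Gamma_k}\le C\eta^{-2}\mathcal E_k$, such that

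$$\mathcal P_{H_k-D_\alpha}f\le C\eta^{-1/2}(\eta+\mathcal P_{H_k}f)+2\cdot1_{B_k}\qquad\text{for }\alpha_k\le\alpha\le\tfrac32\alpha_k.\tag{26}$$

*Step 3: factorization.* For $g$ on $\mathbb R^d$, put $\mathcal Q_kg(z)=(\mathcal P_{W_k/4}g)(R^*\rho_kz)$. Jensen's inequality gives $\mathbb E(\mathcal Q_kg)^2\le\|g\|_{\Gamma_k}^2$.

For $\alpha$ as in (26), let $\kappa_j(\alpha)=(c_j+\alpha_k)/(c_j+\alpha)$. These numbers lie in $[0,1]$, decrease with $\alpha$, and satisfy $\rho_k\kappa(\alpha)=\rho_\alpha$. Adding covariances and using (6), we get for $Z\in\{0,D_\alpha\}$

$$T_{\kappa(\alpha)}\mathcal Q_k\mathcal P_{H_k-Z}f=(\mathcal P_{I-R^*\rho_\alpha^2R-Z}f)(m_\alpha)=(\mathcal P_{W_\alpha+D_\alpha-Z}f)(m_\alpha).$$

For $Z=D_\alpha$ this is $\mu_\alpha^{\mathcal F}(f)$. For $Z=0$ it is $T_{\rho_\alpha}\bar f$, where $\bar f(z)=\mu^{\mathcal F}(f)$ satisfies $\mathbb E\bar f^2\le\|f\|^2$.

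*Step 4: conclusion.* The operator $T_{\kappa(\alpha)}\mathcal Q_k$ is positive and preserves constants. Apply it to (26). The intervals $[\alpha_k,\frac32\alpha_k]$ cover $(0,\infty)$, so

$$\sup_{\alpha}\mu_\alpha^{\mathcal F}(f)\le C\eta^{-1/2}\Big(\eta+\sup_\alpha T_{\rho_\alpha}\bar f\Big)+2\Big(\sum_kh_k^2\Big)^{1/2},$$

where $h_k=\sup_{\alpha_k\le\alpha\le3\alpha_k/2}T_{\kappa(\alpha)}\mathcal Q_k1_{B_k}$ and all suprema are over rational $\alpha$.

By (16), $\mathbb E\sup_\alpha T_{\rho_\alpha}\bar f\le2\|f\|$ and $\mathbb Eh_k^2\le C\eta^{-2}\mathcal E_k$. With (25), this yields

$$\mathbb E\sup_\alpha\mu_\alpha^{\mathcal F}(f)\le C\big(\eta^{1/2}+\eta^{-1}\|f\|\big).$$

The choice $\eta=\|f\|^{2/3}$ proves the inequality for test functions. Lemma 2 extends it to Borel sets. ∎

## References

[1] Acciaio, B., Beiglböck, M., Penkner, F., Schachermayer, W. and J. Temme (2013), *A Trajectorial Interpretation of Doob's Martingale Inequalities*, Annals of Applied Probability, **23**, 1494–1505.

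[2] Agapiou, S., Larsson, S. and A.M. Stuart (2013), *Posterior Contraction Rates for the Bayesian Approach to Linear Ill-posed Inverse Problems*, Stochastic Processes and their Applications, **123**, 3828–3860.

[3] Ando, T. (1979), *Concavity of Certain Maps on Positive Definite Matrices and Applications to Hadamard Products*, Linear Algebra and its Applications, **26**, 203–241.

[4] Bhatia, R., Jain, T. and Y. Lim (2019), *On the Bures–Wasserstein Distance between Positive Definite Matrices*, Expositiones Mathematicae, **37**, 165–191.

[5] Bogachev, V.I. (1998), *Gaussian Measures*, American Mathematical Society.

[6] Florens, J.P. and A. Simoni, *Regularized Posteriors in Linear Ill-posed Inverse Problems*, preliminary version, Toulouse School of Economics. Our citations refer to this version. A later version appeared in Scandinavian Journal of Statistics, **39** (2012), 214–235.

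[7] Giaquinta, M. and E. Giusti (1982), *On the Regularity of the Minima of Variational Integrals*, Acta Mathematica, **148**, 31–46.

[8] Knapik, B.T., van der Vaart, A.W. and J.H. van Zanten (2011), *Bayesian Inverse Problems with Gaussian Priors*, Annals of Statistics, **39**, 2626–2657.

[9] Lasanen, S. (2012), *Non-Gaussian Statistical Inverse Problems. Part II: Posterior Convergence for Approximated Unknowns*, Inverse Problems and Imaging, **6**, 267–287.

[10] Mandelbaum, A. (1984), *Linear Estimators and Measurable Linear Transformations on a Hilbert Space*, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, **65**, 385–397.

[11] Nam, P.T., Napiórkowski, M. and J.P. Solovej (2016), *Diagonalization of Bosonic Quadratic Hamiltonians by Bogoliubov Transformations*, Journal of Functional Analysis, **270**, 4340–4368.

[12] Preiss, D. (1981), *Gaussian Measures and the Density Theorem*, Commentationes Mathematicae Universitatis Carolinae, **22**, 181–193.

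[13] Preiss, D., Riss, E. and J. Tišer (2021), *A Set of Positive Gaussian Measure with Uniformly Zero Density Everywhere*, Journal of the European Mathematical Society, **23**, 2439–2466.

[14] Rota, G.-C. (1962), *An "Alternierende Verfahren" for General Positive Operators*, Bulletin of the American Mathematical Society, **68**, 95–102.

[15] Tišer, J. (1988), *Differentiation Theorem for Gaussian Measures on Hilbert Space*, Transactions of the American Mathematical Society, **308**, 655–666.

[16] Wilkinson, R.D. (2013), *Approximate Bayesian Computation (ABC) Gives Exact Results under the Assumption of Model Error*, Statistical Applications in Genetics and Molecular Biology, **12**, 129–141.

[17] *The Lebesgue Differentiation Theorem in Infinite Dimensions* (2026), preprint, arXiv:2612.15441.
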